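# Steady-State Policy Synthesis with Temporal Labels: A Polynomial-Time Approximation Scheme for Fixed Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Steady-State Policy Synthesis (SSPS) asks for a policy that maximizes average reward in a Markov Decision Process (MDP) while keeping the fraction of time spent in given sets of states within given bounds. We extend its linear programming solution to bounds on the fraction of time at which arbitrary Linear Temporal Logic (LTL) formulas hold. For fixed formulas, our algorithm is polynomial in the size of an arbitrary finite MDP and in $1/\varepsilon$. It either correctly reports infeasibility or returns a policy that meets these new bounds within an additive $\varepsilon$. Nothing else is relaxed: ordinary steady-state specifications and probabilistic LTL constraints hold exactly, and the reward is at least that of every feasible policy. The policy is a randomized finite-state controller with a round counter. The running time is doubly exponential in the formulas. We also prove that approximation over stationary policies is **NP-hard** for one fixed formula.

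## 1 Introduction

Many requirements on an autonomous agent concern how often something happens in the long run. Velasquez [2019] formalized them in the SSPS problem, where a label is a set of states and a specification bounds its steady-state probability. The main theorem of that paper gives a linear program that is feasible exactly when some stationary policy induces a recurrent Markov chain satisfying the specifications. A set of states, however, only describes the present. It cannot say that the agent should spend 70% of its time on jobs *that it goes on to complete*. That requires a temporal formula as the label, and the same paper names the integration of temporal logic as a remaining challenge.

We make three contributions. First, we give a linear program for SSPS with arbitrary LTL labels on arbitrary finite MDPs (Theorem 2). It meets the bounds on temporal labels within $\varepsilon$, and for fixed formulas it has size polynomial in the MDP and in $1/\varepsilon$ (Corollary 1). We know of no earlier polynomial-time scheme even for the single label $a\,\mathbf U\,b$. Second, the error is confined to the temporal labels. Any number of ordinary specifications, including equalities, are met exactly, as are probabilistic LTL (pLTL) constraints, and no reward is lost. Third, our policies use memory, and we show that the corresponding approximation problem for stationary policies is **NP-hard** (Theorem 3).

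Section 2 gives background and Section 3 reviews earlier work. Section 4 defines the problem and shows how to count positions whose truth values are not yet known. Section 5 presents the linear program and proves it correct. Section 6 treats complexity, and Sections 7 and 8 close the paper.

## 2 Preliminaries

**Definition 1** (MDP). *An MDP $\mathcal M=(S,A,T,R,s_{\rm init})$ has finitely many states and actions, rational transition probabilities $T(s'|s,a)$ and rational rewards $R(s,a)$. A policy $\pi$ may be randomized and history-dependent. It is stationary if it depends only on the current state. Its value is*
$$\mathrm{val}(\pi)=\liminf_{N\to\infty}\frac1N\sum_{t<N}\mathbb E^\pi R(s_t,a_t).$$

A controller with private random memory defines a policy by conditioning on the observed history.

**Definition 2** (End Component, Circulation). *An end component is a nonempty, strongly connected set of state-action pairs whose successors are all among its own states. A maximal one is a MEC. A circulation is a vector $x\ge0$ with $\sum_a x_{s'a}=\sum_{s,a}x_{sa}T(s'|s,a)$ for all $s'$.*

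MECs have disjoint state sets and can be computed in polynomial time. Under any policy, the pairs used infinitely often almost surely form an end component [de Alfaro, 1997]. A normalized circulation is a stationary distribution of the policy that plays proportionally to it, so its support is a union of end components.

**Definition 3** (Network, Flow). *A network is an MDP whose states, called nodes, may also have exits, which stop the process. A flow with source $\beta\ge0$ assigns nonnegative values to node-action pairs and exits. At each node, the total value of its actions and exits must equal its source plus its inflow, the inflow being weighted by transition probabilities.*

**Lemma 1.** *Given a flow whose source is a probability distribution, start from the source and choose actions and exits proportionally to the flow. The process stops in finite expected time, and it takes each exit with probability equal to that exit's value.*

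*Proof.* The node totals solve $\nu=\beta+\nu P$, where $P$ is the substochastic matrix of the policy. The expected visit counts are the least nonnegative solution. Hence they are finite, and each exit probability is at most the exit's value. The probabilities sum to 1, and so do the values, by adding the flow equations. □

LTL formulas are built from subsets of $S$ using $\neg,\wedge,\mathbf X$ and $\mathbf U$, with the usual semantics. Fix a set of formulas with $\ell\ge1$ subformulas in total.

**Definition 4** (Type, Thread). *A type is a set of subformulas. Let $Q$ be the set of types and $D=|Q|=2^\ell$. For $s\in S$ and $\beta\in Q$, define $\alpha=d_s(\beta)$ inductively:*

- *an atom is in $\alpha$ iff it contains $s$, and Boolean connectives are evaluated in $\alpha$;*
- *$\mathbf X\psi\in\alpha$ iff $\psi\in\beta$;*
- *$\psi\mathbf U\chi\in\alpha$ iff $\chi\in\alpha$, or $\psi\in\alpha$ and $\psi\mathbf U\chi\in\beta$.*

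*A thread of a run is a sequence of types with $\beta_t=d_{s_t}(\beta_{t+1})$ for all $t$. The fairness sets are $Q$ and, for each subformula $\psi\mathbf U\chi$, the set $\{\alpha:\psi\mathbf U\chi\notin\alpha\text{ or }\chi\in\alpha\}$. A thread is fair if it visits each fairness set infinitely often.*

The *true type* $\alpha_t$ is the set of subformulas that hold at time $t$. The next lemma is the standard tableau property [Vardi and Wolper, 1994].

**Lemma 2.** *The true types form the only fair thread of a run.*

*Proof.* They form a fair thread by the semantics of LTL. For uniqueness, use induction on subformulas; only $\psi\mathbf U\chi$ needs an argument. If it is true at $t$, it belongs to $\beta_t$ by backward induction from the next position satisfying $\chi$. If it is false at $t$ but belongs to $\beta_t$, then $\chi\notin\beta_t$ and the same situation holds at $t+1$. This contradicts fairness. □

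Write $g_{j,t}=d_{s_j}\circ\dots\circ d_{s_{t-1}}$, so that $\alpha_j=g_{j,t}(\alpha_t)$. The *rank* of a map is the size of its image. Enlarging the interval $[j,t]$ cannot increase the rank of $g_{j,t}$.

## 3 Related Work

Steady-state control was solved for ergodic MDPs by Akshay *et al.* [2013], for recurrent chains by Velasquez [2019], and for several classes of stationary policies in multichain MDPs by Atia *et al.* [2021]. Linear programs for general policies appear in [Hordijk and Kallenberg, 1984; Brázdil *et al.*, 2014; Chatterjee *et al.*, 2017]. Křetínský [2021] added an LTL constraint on the whole run, and Velasquez *et al.* [2022] treated a deterministic variant. In all these works, the quantities being averaged depend only on the current step.

The closest work concerns frequencies of formulas. Forejt and Krčál [2015] solve synthesis when the required frequencies equal 1. Forejt *et al.* [2015] allow arbitrary bounds but forbid $\mathbf U$ under frequency and globally operators. Baier *et al.* [2019] compute the optimal long-run probability of $a\,\mathbf U\,b$ exactly, in exponential time. Piribauer and Baier [2020] show that exact strict-threshold problems for long-run probabilities and for frequency LTL are at least as hard as the Positivity problem for linear recurrence sequences. This is why we allow an error on temporal labels.

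We borrow several ideas.

- Guessing and then tracking a set of automaton states follows Courcoubetis and Yannakakis [1995].
- Forejt and Krčál [2015] use Lévy's zero-one law and phases of growing length in this setting. Forejt *et al.* [2015] count pending formula instances, whose number is bounded in their fragment.
- Our counters are a floating-point version of those of Morris [1978], whose robustness to an observing adversary was noted by Ajtai *et al.* [2022]. Their arrangement resembles the trees of Muller and Schupp [1995].
- Our rank argument is in the spirit of factorization forests [Simon, 1990].

The main new steps are an error bound for counters that a policy can merge and discard adaptively, and a way of stretching a policy in time that restores exact state frequencies.

## 4 Temporal Steady-State Policy Synthesis

Consider a rover that carries samples to its base and may drop them on the way. The label $\mathit{carry}\ \mathbf U\ \mathit{base}$ marks the steps of trips that end in a delivery. A risky shortcut may be acceptable early in a trip and unacceptable later, because it puts every step of the trip at stake. The policy must therefore know how many steps are pending. Trips can last exponentially long in the size of the MDP, so an exact count would make the linear program too large.

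**Definition 5** (Steady-State Specification). *A label $L$ is a set of states (a state label) or an LTL formula (a temporal label). Let $\mathrm{fr}_N(L)$ be the fraction of times $t<N$ at which $L$ holds. A specification $(L,[l,u])$ holds on a run if all limit points of $\mathrm{fr}_N(L)$ lie in $[l,u]$. It holds in expectation if all limit points of $\mathbb E^\pi\mathrm{fr}_N(L)$ do.*

**Definition 6** (Temporal SSPS (T-SSPS)). *An instance consists of an MDP, sets of specifications $\Phi_{\rm exp}$ and $\Phi_{\rm run}$, a threshold $p$, and a set $\Psi$ of pLTL constraints $(\psi,[l,u])$. All numbers are rational. A policy is feasible if:*

1. *every specification in $\Phi_{\rm exp}$ holds in expectation;*
2. *with probability at least $p$, all specifications in $\Phi_{\rm run}$ hold on the run;*
3. *for every $(\psi,[l,u])\in\Psi$, the probability that $\psi$ holds at time 0 lies in $[l,u]$.*

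*It is $\varepsilon$-feasible if it is feasible once the intervals of the temporal labels in $\Phi_{\rm exp}\cup\Phi_{\rm run}$ are widened to $[l-\varepsilon,u+\varepsilon]$. The goal is to maximize $\mathrm{val}(\pi)$.*

Let $n$ be the bit size of the instance. Types are formed from the temporal labels and the formulas in $\Psi$, so specifications with state labels do not contribute to $\ell$. We take $1/\varepsilon$ to be an integer greater than 1. A recurrent stationary policy that satisfies an SSPS instance is feasible here, with its specifications placed in $\Phi_{\rm run}$ and $p=1$.

We now address the counting problem. For a temporal label $\varphi$, let
$$\mathrm{cnt}_\varphi(t,\alpha)=|\{j<t:\varphi\in g_{j,t}(\alpha)\}|.$$
This is the number of earlier positions satisfying $\varphi$, should the type at time $t$ turn out to be $\alpha$.

Given $\theta,\gamma\in(0,1)$, let $C$ and $1/\delta$ be the least powers of two with
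$$C\ge \frac{2D}{\theta\gamma},\qquad D\sqrt\delta\,(4+\log_2C)\le\gamma. \tag{1}$$
Let $\mathcal G$ consist of the integers in $[1,C]$ of the form $i2^j$, with $i,j$ nonnegative integers and $i\le2/\delta$. Then $|\mathcal G|=O(\delta^{-1}\log C)$. An integer $z\in[1,C]$ outside $\mathcal G$ lies between two consecutive elements of $\mathcal G$ at distance at most $\delta z$ from each other.

For each temporal label $\varphi$ we keep a collection of counters, initially empty. Each counter stores a value in $\mathcal G$ and is attached to a subset of $Q$. On reading a state $s$ we do the following.

1. For each type $\alpha\ni\varphi$, create a counter of value 1 on $\{\alpha\}$.
2. Move each counter from its set $J$ to $d_s^{-1}(J)$, and discard it if that set is empty.
3. Merge counters on equal sets, two at a time in a fixed order. If their sum $z$ is at least $C$, store $C$. Otherwise round $z$ at random to a neighboring element of $\mathcal G$, preserving its expectation.

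A *configuration* $c$ lists all counters, and $c_0$ is the empty configuration. Let $\mathrm{est}_\varphi(c,\alpha)$ be the sum of the $\varphi$-counters whose sets contain $\alpha$.

The sets used for one label are pairwise nested or disjoint, since adding singletons and taking preimages preserve this property. There are thus fewer than $2D$ of them, and at most $D$ contain a given type. So $\mathrm{est}_\varphi\le DC$, and the number of configurations is at most
$$(2^D|\mathcal G|+1)^{2D\ell}. \tag{2}$$

**Theorem 1.** *Let the counters read states chosen by any process, which may observe all earlier roundings. After each step, stop with probability $\theta$ using a fresh coin, and let $\tau$ be the number of steps. Then*
$$\theta\,\mathbb E\max_{\alpha}|\mathrm{est}_\varphi(c_\tau,\alpha)-\mathrm{cnt}_\varphi(\tau,\alpha)|\le2\gamma.$$

*Proof.* The *true value* $z^*$ of a counter is the number of created counters that it combines. By induction on $t$, $\mathrm{cnt}_\varphi(t,\alpha)$ is the sum of the true values on sets containing $\alpha$. Counters created in the same step remain on disjoint sets and never merge. Hence all true values are at most $C$ during the first $C$ steps.

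For a counter with stored value $z$, put
$$P(z,z^*)=\sqrt{(z-z^*)^2+\delta z^2},\qquad h(z)=z\log_2(8C/z).$$
The function $P$ is a norm, and $h$ is positive, increasing and concave on $(0,2C]$. Define the potential as the sum of $P+\sqrt\delta\,h$ over the $\varphi$-counters. It bounds the error for all $\alpha$ at once. A creation adds $\sqrt\delta(4+\log_2C)$ to it, and a discard lowers it.

Consider a merge of stored values $z_1\ge z_2$ during the first $C$ steps, and let $z=z_1+z_2$. Before rounding, the merged counter has $P\le P_1+P_2$, and
$$h(z_1)+h(z_2)-h(z)\ge z_2\log_2(z/z_2)\ge z_2.$$
If $z\ge C$, replacing $z$ by $C$ increases neither $P$ nor $h$, because $z^*\le C$.

Otherwise rounding adds noise of mean zero. The lower neighbor of $z$ is at least $z_1$, so the variance of the noise is at most $z_2\cdot\delta z$. Jensen's inequality and $P\ge\sqrt\delta z$ give
$$\mathbb E P_{\rm new}\le\sqrt{P^2+(1+\delta)\delta z_2z}\le P+\frac{\delta z_2z}{P}\le P+\sqrt\delta\,z_2.$$
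Rounding does not raise the expectation of the concave function $h$. So no merge increases the potential in conditional expectation.

Each step creates at most $D$ counters. By (1), the expected potential at time $\min(\tau,C)$ is therefore at most $\gamma\,\mathbb E\tau=\gamma/\theta$. When $\tau>C$ the error is at most $D\tau$, and
$$\mathbb E[D\tau;\ \tau>C]\le D\,\mathbb E\tau^2/C\le 2D/(\theta^2C)\le\gamma/\theta. \qquad\square$$

## 5 Recurrence and Temporal Specifications

To use the counters, a policy must eventually learn the true types. We arrange this by tracking a set $B$ of candidate types. Let $\mathcal M^\times$ have states $q=(s,B)$ with $B\subseteq Q$, and let $\mathcal M^+$ have states $(q,g)$ with $g:Q\to Q$. Both move as $\mathcal M$ does. On leaving $s$, they replace $B$ by $d_s^{-1}(B)$ and $g$ by $g\circ d_s$.

**Definition 7** (Accepting MEC). *Let $E$ be a MEC of $\mathcal M^\times$. A witness for a fairness set $F$ is a path $(s_0,B_0),\dots,(s_k,B_k)$ in $E$ such that $g_{0,k}(B_k)=\{\alpha\}$ for some $\alpha\in F$. The MEC is accepting if every fairness set has a witness.*

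Acceptance can be tested by graph search in $\mathcal M^+$.

**Lemma 3.** *Suppose a run stays in an accepting MEC and traverses a witness for each fairness set infinitely often. Then $\alpha_t\in B_t$ for all $t$.*

*Proof.* An empty $B$ stays empty, so no state of an accepting MEC has $B=\emptyset$. Since $d_{s_t}$ maps $B_{t+1}$ into $B_t$, König's lemma gives a thread with $\beta_t\in B_t$ for all $t$. It lies in $F$ at the start of every traversal of a witness for $F$. It is therefore fair, and Lemma 2 applies. □

**Lemma 4.** *Fix a policy, an event $\Omega$ of runs, and $\zeta>0$. There are times $t_1\le t_2$, a set $B_{t_1}$ and a bit $\sigma$ determined by the history at $t_1$, and an event $\Gamma$ of probability at least $1-\zeta$ with the following properties. Update $B_t$ as in $\mathcal M^\times$. On $\Gamma$:*

1. *$\sigma$ is the indicator of $\Omega$;*
2. *from $t_2$ on, the run uses only pairs of one accepting MEC;*
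3. *$\alpha_t\in B_t$ and $g_{0,t}(B_t)=\{\alpha_0\}$ for all $t\ge t_1$;*
4. *for every $j$, $g_{j,t}(B_t)=\{\alpha_j\}$ for all large $t$.*

*Proof.* Two threads that differ at some time differ at all later times. A run therefore has at most $D$ threads, and from some time on they are pairwise different. Choose $t_0$ so that, with probability at least $1-\zeta/3$, only the true thread equals $\alpha_{t_0}$ at time $t_0$.

By Lévy's zero-one law, there are $t_1\ge t_0$ and a guess $(\hat\alpha,\sigma)$, determined by the history at $t_1$, that equals $(\alpha_{t_0},1_\Omega)$ with probability at least $1-\zeta/3$. Set $B_t=g_{t_0,t}^{-1}(\hat\alpha)$. Choose $t_2\ge t_1$ so that, with probability at least $1-\zeta/3$, all pairs from $t_2$ on lie in one MEC. Let $\Gamma$ be the intersection of these three events. Items 1 and 3 are immediate.

For $j\ge t_0$, the sets $g_{j,t}(B_t)$ decrease with $t$ and contain $\alpha_j$. By König's lemma, an element common to all of them lies on a thread through $\alpha_{t_0}$ at time $t_0$, so it equals $\alpha_j$. This proves item 4 for $j\ge t_0$, and applying $g_{j,t_0}$ proves it for smaller $j$. Finally, the true thread visits each fairness set after $t_2$, so item 4 supplies the witnesses needed for item 2. □

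**Lemma 5.** *One can compute an integer $H\ge1$, with $\log H$ polynomial in the size of $\mathcal M^+$, such that the following hold.*

1. *In any end component of $\mathcal M^+$, uniformly random play reaches any given state within $H$ steps in expectation.*
2. *Restrict $\mathcal M^+$ to any set of allowed pairs. Under any policy, the expected number of steps that use pairs outside the MECs of the restriction, before the first pair that is not allowed, is at most $H$.*

*Proof.* If there are $k$ states and every possible move of uniform play has probability at least $\eta$, item 1 holds with the bound $k\eta^{-k}$.

For item 2, circulations of the restriction vanish outside its MECs. By Farkas' lemma, there is a function on states whose expected decrease is at least 0 on every allowed pair, and at least 1 on those outside the MECs. A feasible rational system of linear inequalities has a solution of polynomial bit size [Schrijver, 1986]. Twice the largest absolute value of such a solution bounds the expected count. □

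Let $m$ be the number of state-action pairs of $\mathcal M^\times$, and set
$$\gamma=\frac{\varepsilon}{10},\quad I=\Big\lceil\frac{2D}{\gamma}\Big\rceil,\quad \lambda=\Big\lceil\frac{2D^2H}{\gamma^2}\Big\rceil,\quad \Delta=\frac{\gamma^2\lambda^{-I-1}}{4mH},\quad \theta=\Delta^{m+1}. \tag{3}$$
A *mode* is a pair $\kappa=(E,\sigma)$ of an accepting MEC and a bit. The bit records whether $\Phi_{\rm run}$ must hold. The linear program uses two kinds of networks.

The *approach network* $\mathcal N_0$ has nodes $(s,g)$, with $s$ and $g$ updated as in $\mathcal M^+$. The node $(s,g)$ has an exit tagged $(\kappa,B,\alpha)$ whenever $(s,B)$ is a state of the MEC of $\kappa$ and $g(B)=\{\alpha\}$.

The *window network* $\mathcal N_E$ allows only the actions of $E$. It counts during a window of random length, and then determines the type at the end of that window.

- At a *window node* $(q,c)$, an action moves $q$ to $q'$ and updates $c$ to $c'$ by reading the current state. The next node is $(q',c')$ with probability $1-\theta$, and $(q',c',\mathrm{id})$ with probability $\theta$.
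- At a *closing node* $(q,c,g)$, the pair $(q,g)$ moves as in $\mathcal M^+$ and $c$ is frozen. If $q=(s,B)$ and $g(B)=\{\alpha\}$, there is an exit tagged $(c,\alpha)$.

The variables are a flow $y$ in $\mathcal N_0$ and, for each mode, a vector $x^\kappa\ge0$ on the pairs of $E$ and a flow $v^\kappa$ in $\mathcal N_E$. Write $p_\kappa=\sum_{q,a}x^\kappa_{qa}$. For a state label $L$, let $f^\kappa_L$ be the mass of $x^\kappa$ on states in $L$, and let $\gamma_L=0$. For a temporal label $\varphi$, let $\gamma_\varphi=2\gamma$ and
$$f^\kappa_\varphi=\theta\sum_{c,\alpha}v^\kappa(\text{exits tagged }(c,\alpha))\,\mathrm{est}_\varphi(c,\alpha).$$
With rewards inherited from $\mathcal M$, the program is

$$
\begin{aligned}
&\max\ \sum_\kappa\sum_{q,a}x^\kappa_{qa}R(q,a)\ \text{ subject to}\\
&(i)\ \ y\text{ is a flow with unit source at }(s_{\rm init},\mathrm{id})\\
&(ii)\ \ y(\text{exits to }\kappa)=p_\kappa&&\forall\kappa\\
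&(iii)\ \ v^\kappa\text{ is a flow with source }\textstyle\sum_a x^\kappa_{qa}\text{ at each }(q,c_0)&&\forall\kappa\\
&(iv)\ \ \theta\textstyle\sum_c v^\kappa_{(q,c),a}=x^\kappa_{qa}&&\forall\kappa,q,a\\
&(v)\ \ l\le y(\text{exits with }\psi\in\alpha)\le u&&\forall(\psi,[l,u])\in\Psi\\
&(vi)\ \ l-\gamma_L\le\textstyle\sum_\kappa f^\kappa_L\le u+\gamma_L&&\forall(L,[l,u])\in\Phi_{\rm exp}\\
&(vii)\ \ (l-\gamma_L)p_\kappa\le f^\kappa_L\le(u+\gamma_L)p_\kappa&&\forall(L,[l,u])\in\Phi_{\rm run},\ \kappa=(E,1)\\
&(viii)\ \ \textstyle\sum_E p_{(E,1)}\ge p.
\end{aligned}\tag{4}
$$

**Theorem 2.** *Fix a T-SSPS instance and $\varepsilon$. Every solution of (4) yields an $\varepsilon$-feasible policy whose value equals the objective value. Conversely, for every feasible policy $\pi$, program (4) has a solution with objective value at least $\mathrm{val}(\pi)$.*

*Proof.* ($\Longrightarrow$) The policy first plays proportionally to $y$. By Lemma 1 it exits to mode $\kappa$ with probability $p_\kappa$, at a state $q^\circ=(s,B)$ of $E$. From then on it tracks $B$ and stays in $E$.

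Fix such a mode and put $x=x^\kappa/p_\kappa$. Sum the window equations in $(iii)$ over $c$ and use $(iv)$. This gives
$$\sum_a x_{q'a}=\theta\sum_a x_{q'a}+(1-\theta)\sum_{q,a}x_{qa}T(q'|q,a),$$
so $x$ is a circulation of mass 1. We will obtain, almost surely, state-action frequencies exactly $x$ and temporal frequencies within $8\gamma$ of $f^\kappa_\varphi/p_\kappa$.

*Step 1: the base run.* Start from the state marginal of $x$ and play proportionally to $v^\kappa$. This gives a window of length $\tau$, then a closing phase, then an exit with some type $\alpha^*$. We call this the *base run*. For the analysis, extend its window part to an infinite run independent of $\tau$. In Steps 1–5, time indices and the maps $g_{j,t}$ refer to that run.

On window nodes, the equation $\nu=\beta+\nu P$ has a unique solution because of the factor $1-\theta$. So the window uses each pair $e$ exactly $x_e/\theta$ times in expectation. For $Y\subseteq Q$, define
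$$\bar\alpha_j=g_{j,\tau}(\alpha^*),\qquad f_Y=\theta\,\mathbb E|\{j<\tau:\bar\alpha_j\in Y\}|.$$
Then $f_{Q\setminus Y}=1-f_Y$. For $Y=\{\alpha:\varphi\in\alpha\}$, Theorem 1 gives
$$|f_Y-f^\kappa_\varphi/p_\kappa|\le2\gamma. \tag{5}$$
Simply repeating the base run would let the closing phases disturb the frequencies $x$. We therefore stretch the window by inserting detours.

*Step 2: time scales.* The $m+1$ intervals $[\rho\Delta,\rho)$ with $\rho\in\{1,\Delta,\dots,\Delta^m\}$ are disjoint. Choose one that contains no coordinate of $x$. Call a pair $e\in E$ *heavy* if $x_e\ge\rho$ and *light* otherwise. Put $\theta_i=\gamma\rho\lambda^{-i}/H$. By (3),
$$\theta\le\theta_{I+1},\qquad \sum_{e\text{ light}}x_e\le\gamma\theta_{I+1}/4. \tag{6}$$

Draw $i$ uniformly from $\{0,\dots,I-1\}$, and let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Time $t$ is a *short cut* if $U_t\le\theta_i$, and a *long cut* if $U_t\le\theta_{i+1}$. Time 0 is both. We realize $\tau$ as the first $t\ge1$ with $U_t\le\theta$.

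The cuts divide the window into long blocks, and these into short blocks. In expectation there are $\theta_{i+1}/\theta$ long blocks and $\theta_i/\theta$ short blocks, with $\lambda$ short blocks per long block.

Let $b(t)$ be the last long cut at or before $t$. The *extended state* at time $t$ is the state $(q_t,g_{b(t),t})$ of $\mathcal M^+$. Let $\mathcal M^+_{\rm h}$ be the restriction of $\mathcal M^+$ to heavy pairs.

*Step 3: the policy.* Consider a short cut $t<\tau$. If the extended state lies in no MEC of $\mathcal M^+_{\rm h}$, a *detour* at $t$ is empty. If it lies in a MEC $E'$, a detour has two parts.

- *Replay.* Execute an independent copy of the next short block, with a fresh length and a scratch copy of the counters. Interrupt it just before any action outside $E'$.
- *Return.* Play uniformly in $E'$ until the extended state is restored.

The base run then resumes with its own counters, so detours do not change its law.

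Suppose one detour is made at each short cut $t<\tau$, and let $w_e/\theta$ be the expected number of uses of $e$ in all these detours. Detours are closed walks of finite expected length, so $w$ is a circulation. It vanishes on light pairs. On heavy pairs, the replays contribute at most $x_e$ and the returns at most $\theta_0H=\gamma\rho\le\gamma x_e$. Hence
$$\tilde x=(1+\gamma)x-w$$
is a nonnegative circulation.

The policy plays rounds $K=1,2,\dots$, each starting at $q^\circ$. To *travel* to a state means to play uniformly in $E$ until it is reached. Round $K$ is as follows.

1. Play uniformly in $E$ until a fair coin shows tails.
2. Draw the start of a base run, travel there, and execute the base run. At each short cut $t<\tau$, insert a geometrically distributed number of detours with mean $K$.
3. If $\tilde x\ne0$, draw a state from its normalized marginal and travel there. Play proportionally to $\tilde x$ for a geometrically distributed number of steps with mean $K\|\tilde x\|_1/\theta$.
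4. Travel to $q^\circ$.

The geometric numbers in items 2 and 3 are independent of everything else and take values in $\{0,1,\dots\}$. The expected vector of pair counts in round $K$ is
$$K(w+\tilde x)/\theta+O(1)=K(1+\gamma)x/\theta+O(1), \tag{7}$$
where the constants do not depend on $K$.

Rounds are independent, and item 1 traverses any fixed witness with a fixed positive probability. By Lemma 3, almost surely the true type belongs to $B$ at all times. The type on each exit taken is then correct. That is, $\alpha^*$ is the true type at the end of its window, and the tag of the approach exit is the true type at time 0.

*Step 4: truth values in detours.* Each detour restores the extended state, so inserting detours does not change the composite map of a long block. The true type at the start of the stretched long block beginning at $b$ is therefore $\bar\alpha_b$.

Consider a path in $\mathcal M^+$ through $(q_0,g_0),\dots,(q_k,g_k)$. For $j<k$, let $g'_j$ be the composite map of its steps from $j$ onward, so that $g_k=g_j\circ g'_j$. Call $j$ *settled* if $g_k$ and $g'_j$ have equal rank. This means that $g_j$ is injective on the image of $g'_j$.

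Fix $Y\subseteq Q$. If the path lies in one MEC of $\mathcal M^+_{\rm h}$, define its *score* by
$$V(\alpha)=|\{j\text{ settled}: g_j(\beta)=\alpha\text{ for some }\beta\in Y\cap\operatorname{im}g'_j\}|.$$
Other paths, and interrupted replays, have score 0.

In a replay, the true type at position $j$ lies in $\operatorname{im}g'_j$ and is sent to $\bar\alpha_b$ by $g_j$. If $j$ is settled, this determines that type. So the replay has at least $V(\bar\alpha_b)$ positions with true type in $Y$. Let $W_K$ be the sum of these scores over all replays in round $K$.

Let $V_t$ be the score of the short block of the base run starting at $t$. Let $\bar V_t$ be its conditional expectation given $i$ and the base run, counters and cuts up to $t$. Given that information, a replay has the same score distribution as $V_t$ and is independent of the rest of the base run. Thus
$$\mathbb EW_K=K\,\mathbb E\sum_t\bar V_t(\bar\alpha_{b(t)}),$$
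where the sum is over short cuts $t<\tau$.

For a fixed $\alpha$, the differences $V_t(\alpha)-\bar V_t(\alpha)$ within a long block are martingale increments, each of conditional variance at most $2/\theta_i^2$. Their sum has expected absolute value at most $\sqrt{2\lambda}/\theta_i$. Summing over all $\alpha$ and all long blocks gives
$$\theta\,\mathbb E\Big|\sum_t(V_t-\bar V_t)(\bar\alpha_{b(t)})\Big|\le D\sqrt{2/\lambda}\le\gamma. \tag{8}$$

*Step 5: few positions are missed.* A position $j<\tau$ with $\bar\alpha_j\in Y$ contributes to $\sum_tV_t(\bar\alpha_{b(t)})$ except in the following three cases. In each case we bound $\theta$ times the expected number of positions concerned.

(a) *Its long block contains a light pair.* Given $i$, the run and $\tau$, the interior times of the window are long cuts independently, each with probability at least $\theta_{i+1}/2$. The long block around a given position thus has expected length at most $4/\theta_{i+1}$. By (6), the bound is $4\theta_{i+1}^{-1}\sum_{e\text{ light}}x_e\le\gamma$.

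(b) *Case (a) fails, but its short block uses a pair outside the MECs of $\mathcal M^+_{\rm h}$.* By Lemma 5, a long block has in expectation at most $H$ such steps before its first light pair. These steps are determined by the run and the long cuts. Given these, the short block around each has expected length at most $4/\theta_i$, as in (a). The bound is $4H\theta_{i+1}/\theta_i=4H/\lambda\le\gamma$.

(c) *It is not settled in its short block.* Let that short block end at $t'$, and let the long block be $[b,b')$. The indicator of this case is at most
$$\operatorname{rank}g_{j,t'}-\operatorname{rank}g_{b,b'}. \tag{9}$$
Put $r_j(k)=\mathbb E\operatorname{rank}g_{j,j+k}$, which is nonincreasing in $k$ and at most $D$. Let the $Z_i$ be independent geometric variables on $\{1,2,\dots\}$ with means $1/\theta_i$, and define
$$\mu_i=\sum_{j\ge0}\theta(1-\theta)^j\,\mathbb E\,r_j(Z_i)\in[0,D].$$
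Fix $i$. Summed over $j<\tau$ and multiplied by $\theta$, the first term of (9) has expectation $\mu_i$. The second has expectation
$$\theta\sum_{b\ge0}\Pr(b<\tau,\ b\text{ is a long cut})\ \mathbb E[Z_{i+1}r_b(Z_{i+1})]. \tag{10}$$
The probability in (10) is at least $(1-\theta)^b(\theta_{i+1}-\theta)\ge(1-\theta)^b\theta_{i+1}(1-1/\lambda)$. By monotonicity of $r_b$,
$$
\begin{aligned}
\theta_{i+1}\mathbb E[Z_{i+1}r_b(Z_{i+1})]
&\ge\mathbb E\,r_b(Z_{i+2})-D\theta_{i+1}\mathbb E[Z_{i+1};\,Z_{i+2}<Z_{i+1}]\\
&\ge\mathbb E\,r_b(Z_{i+2})-D\theta_{i+1}\theta_{i+2}\mathbb EZ_{i+1}^2\\
&\ge\mathbb E\,r_b(Z_{i+2})-2D/\lambda.
\end{aligned}
$$
So (10) is at least $\mu_{i+2}-3D/\lambda$, and the bound for this $i$ is $\mu_i-\mu_{i+2}+3D/\lambda$. The average over $i$ telescopes to at most $2D/I+3D/\lambda\le2\gamma$.

Together with (8), these three bounds give
$$\mathbb EW_K\ge K(f_Y-5\gamma)/\theta. \tag{11}$$

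*Step 6: limits.* The length of round $K$ has second moment $O(K^2)$. Indeed, there are at most $\tau$ short cuts, the geometric numbers in items 2 and 3 have second moments $O(K^2)$, and each detour and each other phase has bounded conditional second moment. The pair counts and $W_K$ are at most the length.

Since $\sum_K K^2/K^4<\infty$, Kolmogorov's strong law applies. Almost surely, the totals of these quantities over the first $K$ rounds differ from their expectations by $o(K^2)$. By (7), the total length is asymptotic to $(1+\gamma)K^2/(2\theta)$, so an unfinished round is negligible.

The state-action frequencies therefore converge to $x$. By (11), the lower frequency of positions with true type in $Y$ is at least $(f_Y-5\gamma)/(1+\gamma)\ge f_Y-6\gamma$. Apply this to $\{\alpha:\varphi\in\alpha\}$ and to its complement, and use (5). Almost surely, all limit points of $\mathrm{fr}_N(\varphi)$ are within $8\gamma$ of $f^\kappa_\varphi/p_\kappa$.

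As $8\gamma+2\gamma=\varepsilon$, constraints $(vii)$ and $(viii)$ give the requirement on $\Phi_{\rm run}$. Averaging over modes and applying Fatou's lemma, $(vi)$ gives the requirement on $\Phi_{\rm exp}$. The value equals the objective by bounded convergence. Constraint $(v)$ gives $\Psi$ exactly, because the approach exit carries the true initial type.

($\Longleftarrow$) Let $\pi$ be feasible, and add to (4) the constraint that the objective is at least $\mathrm{val}(\pi)$. The right-hand sides for which a fixed linear system is solvable form a closed set. It therefore suffices, for every $\zeta>0$, to find nonnegative variables that violate the constraints by $O(\zeta)$. The implied constants may depend on the instance and on $\varepsilon$, but not on $\zeta$.

Apply Lemma 4 with $\Omega$ the event that all of $\Phi_{\rm run}$ holds. Partition $\Gamma$ into events $\Gamma_\kappa$ according to the final MEC and the bit $\sigma$. For each $t\ge t_2$, consider the following experiment.

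1. Follow $\pi$ in $\mathcal N_0$ until time $t$. Take the exit determined by $(s_t,B_t)$ and $\sigma$, and abort if there is none.
2. Continue to follow $\pi$ in $\mathcal N_E$, starting from $((s_t,B_t),c_0)$, and exit as soon as possible. Abort if $\pi$ selects an action outside $E$, or if the closing phase exceeds a cutoff.

The policy $\pi$ ignores the counters and the stopping coin, so the window length $\tau$ is independent of its run. On $\Gamma$, only the cutoff can cause an abort, and without a cutoff the closing phase ends with the true type $\alpha_{t+\tau}$. By dominated convergence, we can choose the cutoff so that the event $\Gamma^t=\Gamma\cap\{\text{no abort}\}$ satisfies
$$\mathbb E[1+\theta\tau;\ \text{not }\Gamma^t]\le3\zeta. \tag{12}$$

Let $y$ and $v^\kappa$ be the expected numbers of uses of actions and exits, averaged over $t\in[t_2,t_2+N)$. They are finite. Define $x^\kappa$ by $(iv)$. Let $z^\kappa_q$ be the averaged probability of entering mode $\kappa$ at $q$. The defect in a flow equation is the probability of aborting at that node. So $(i)$ holds up to $O(\zeta)$, and $v^\kappa$ satisfies the flow equations with source $z^\kappa$ up to $O(\zeta)$.

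For a sequence $\xi_j\in[0,1]$ determined by the run, put
$$A_\kappa(\xi)=\mathbb E\Big[\frac1N\sum_{j=t_2}^{t_2+N-1}\xi_j;\ \Gamma_\kappa\Big].$$
By independence of $\tau$,
$$\theta\,\mathbb E\Big[\sum_{j<\tau}\xi_{t+j};\ \Gamma_\kappa\Big]=\sum_{j\ge0}\theta(1-\theta)^j\,\mathbb E[\xi_{t+j};\ \Gamma_\kappa].$$
The average of this expression over $t$ is within $1/(\theta N)$ of $A_\kappa(\xi)$. For large $N$, (12) now gives
$$x^\kappa_{qa}=A_\kappa(1_{(q,a)})+O(\zeta),\qquad z^\kappa_q=A_\kappa(1_q)+O(\zeta),\qquad p_\kappa=\Pr(\Gamma_\kappa)+O(\zeta).$$
Hence $(ii)$ and $(iii)$ hold up to $O(\zeta)$.

For temporal labels, apply Theorem 1 conditionally on the history at $t$, letting the counters continue to read the run after an abort. With (12) and $\mathrm{est}_\varphi\le DC$, we obtain for labels of both kinds
$$|f^\kappa_L-A_\kappa(1_L)|\le\gamma_Lp_\kappa+O(\zeta).$$

For large $N$, the sum $\sum_\kappa A_\kappa(1_L)$ is within $2\zeta$ of $\mathbb E^\pi\mathrm{fr}_N(L)$. This gives $(vi)$ up to $O(\zeta)$, and the same argument applies to the objective. If $\kappa=(E,1)$, then $\Gamma_\kappa\subseteq\Omega$, and bounded convergence gives $(vii)$ up to $O(\zeta)$. Items 3 and 1 of Lemma 4 give $(v)$ and $(viii)$ up to $O(\zeta)$. □

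## 6 Complexity

**Corollary 1.** *There is an algorithm running in time $(n/\varepsilon)^{2^{O(\ell)}}$ that either correctly reports that a T-SSPS instance has no feasible policy, or returns an $\varepsilon$-feasible policy whose value is at least that of every feasible policy. The policy is a randomized finite-state controller with a round counter.*

*Proof.* By Lemma 5, (3) and (1), the quantities $m$, $\log H$, $\log(1/\theta)$ and $|\mathcal G|$ are bounded by a fixed polynomial in $n$, $D^D$ and $1/\varepsilon$. By (2), the networks have $(n/\varepsilon)^{2^{O(\ell)}}$ nodes. A counter update involves at most $3D\ell$ merges, so its outcomes can be enumerated within this bound. Program (4) is bounded because $\sum_\kappa p_\kappa=1$. We solve it and apply Theorem 2.

The controller stores the mode, the phase, the index $i$, a constant number of network nodes and extended states, and $K$. The counter $K$ only sets the means of two geometric distributions. For $K=1$, the base run with its detours is an absorbing Markov chain of size polynomial in that of (4). So $w$ and $\tilde x$ are computed exactly by solving linear equations. □

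In particular, the optimal long-run probability $\sup_\pi\liminf_N\mathbb E^\pi\mathrm{fr}_N(\varphi)$ of any fixed LTL formula has an additive fully polynomial-time approximation scheme. Try the lower bounds $0,\varepsilon,\dots,1$ and keep the largest one accepted. The resulting policy is within $2\varepsilon$ of optimal.

Without temporal labels, Theorem 2 is an exact equivalence. The algorithm then decides pLTL synthesis, which is **2EXPTIME**-complete [Courcoubetis and Yannakakis, 1995]. A doubly exponential dependence on the formulas is therefore unavoidable.

We next show that the stationary policies of the original SSPS problem admit no such scheme unless **P** = **NP**.

**Definition 8** (TWO-DISJOINT-PATHS). *Given a directed graph and distinct vertices $s_1,t_1,s_2,t_2$, decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.*

This problem is **NP-complete** [Fortune *et al.*, 1980].

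**Theorem 3.** *There is a fixed LTL formula $\varphi$ for which it is **NP-hard** to distinguish the following two cases, even for MDPs with deterministic transitions:*

- *some stationary policy with a recurrent chain gives $\varphi$ expected frequency at least $0.9$;*
- *every stationary policy gives $\varphi$ expected frequency at most $1/4$.*

*Proof.* Replace the outgoing edges of $t_1$ and $t_2$ by the edges $t_1\to s_2$ and $t_2\to s_1$. We may assume that the four vertices lie in one strongly connected component, since otherwise the answer is no. Take this component as the MDP, with one action per edge. Call $t_1$ and $t_2$ the *targets*, and define
$$N_i(\psi)=\neg(t_1\vee t_2)\ \mathbf U\ (t_i\wedge\mathbf X\psi),\qquad \varphi=N_1(N_2(N_1(\mathit{true})))\vee N_2(N_1(N_2(\mathit{true}))).$$
The formula says that the next three visits to targets alternate.

($\Longrightarrow$) Disjoint paths form a simple cycle with the two new edges. Let $\pi_0$ follow this cycle, and move toward it from all other vertices. Mix $\pi_0$ with weight $\eta>0$ of uniform play. The resulting chain is recurrent. As $\eta\to0$, its stationary distribution tends to the unique one of $\pi_0$, which is supported on the cycle. From a cycle vertex, $\varphi$ holds whenever $\pi_0$ is followed for two laps. So the frequency of $\varphi$ tends to 1.

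($\Longleftarrow$) Fix a stationary policy. Let $h_i(v)$ be the probability that the first target reached from $v$ is $t_i$, and let $k_i=h_i(s_i)$. From every state, $\varphi$ has probability at most $k_1k_2$. If its frequency exceeds $1/4$, then $k_1+k_2>1$.

There is a path from $s_i$ to $t_i$, with no target in its interior, on which $h_i\ge k_i$. Otherwise, stop the walk from $s_i$ at its first target or its first vertex with $h_i<k_i$. Every possible stopping vertex would have $h_i<k_i$, giving $h_i(s_i)<k_i$. Since $h_1+h_2\le1<k_1+k_2$, the two paths are disjoint. □

## 7 Discussion

The round counter cannot be dropped while keeping state labels exact. Take two states $s$ and $s'$ with self-loops and free movement between them. Require $s'$ to have frequency 0, and the label "eventually $s'$" to have frequency 1. Ever rarer visits to $s'$ achieve this. A finite-memory policy that gives $s'$ frequency 0 almost surely visits it finitely often, so it gives the temporal label frequency 0.

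The result is a complexity bound, and we have not implemented the algorithm. The degree of the polynomial depends on the formulas. We do not know whether this dependence can be removed, or whether the running time can be made polynomial in $\log(1/\varepsilon)$. Branching-time constraints such as pCTL are not covered.

## 8 Conclusion

The linear programming approach to steady-state synthesis extends from sets of states to all LTL labels on all finite MDPs. For fixed formulas it remains polynomial, at the price of policy memory and an additive error on the temporal labels alone. Ordinary steady-state specifications and pLTL constraints stay exact, and no reward is lost.

## References

[Ajtai *et al.*, 2022] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou. The white-box adversarial data stream model. In *PODS*, 2022.

[Akshay *et al.*, 2013] S. Akshay, N. Bertrand, S. Haddad, and L. Hélouët. The steady-state control problem for Markov decision processes. In *QEST*, 2013.

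[Atia *et al.*, 2021] G. K. Atia, A. Beckus, I. Alkhouri, and A. Velasquez. Steady-state planning in expected reward multichain MDPs. *JAIR*, 72, 2021.

[Baier *et al.*, 2019] C. Baier, N. Bertrand, J. Piribauer, and O. Sankur. Long-run satisfaction of path properties. In *LICS*, 2019.

[Brázdil *et al.*, 2014] T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt, and A. Kučera. Markov decision processes with multiple long-run average objectives. *LMCS*, 10(1), 2014.

[Chatterjee *et al.*, 2017] K. Chatterjee, Z. Křetínská, and J. Křetínský. Unifying two views on multiple mean-payoff objectives in Markov decision processes. *LMCS*, 13(2), 2017.

[Courcoubetis and Yannakakis, 1995] C. Courcoubetis and M. Yannakakis. The complexity of probabilistic verification. *Journal of the ACM*, 42(4), 1995.

[de Alfaro, 1997] L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.

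[Forejt and Krčál, 2015] V. Forejt and J. Krčál. On frequency LTL in probabilistic systems. In *CONCUR*, 2015.

[Forejt *et al.*, 2015] V. Forejt, J. Krčál, and J. Křetínský. Controller synthesis for MDPs and frequency LTL∖GU. In *LPAR*, 2015.

[Fortune *et al.*, 1980] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10, 1980.

[Hordijk and Kallenberg, 1984] A. Hordijk and L. C. M. Kallenberg. Constrained undiscounted stochastic dynamic programming. *Mathematics of Operations Research*, 9(2), 1984.

[Křetínský, 2021] J. Křetínský. LTL-constrained steady-state policy synthesis. In *IJCAI*, 2021.

[Morris, 1978] R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 21(10), 1978.

[Muller and Schupp, 1995] D. E. Muller and P. E. Schupp. Simulating alternating tree automata by nondeterministic automata. *Theoretical Computer Science*, 141, 1995.

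[Piribauer and Baier, 2020] J. Piribauer and C. Baier. On Skolem-hardness and saturation points in Markov decision processes. In *ICALP*, 2020.

[Schrijver, 1986] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[Simon, 1990] I. Simon. Factorization forests of finite height. *Theoretical Computer Science*, 72, 1990.

[Vardi and Wolper, 1994] M. Y. Vardi and P. Wolper. Reasoning about infinite computations. *Information and Computation*, 115, 1994.

[Velasquez, 2019] A. Velasquez. Steady-state policy synthesis for verifiable control. In *IJCAI*, 2019.

[Velasquez *et al.*, 2022] A. Velasquez, I. Alkhouri, A. Beckus, A. Trivedi, and G. Atia. Controller synthesis for omega-regular and steady-state specifications. In *AAMAS*, 2022.
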